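# A Short Proof That Wedge Inequalities Are Extreme

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cornuéjols, Kis and Molinaro proved that the wedge inequalities, which range from the Gomory mixed integer cut to the lopsided cut, are extreme for the one-row infinite relaxation with a 0,1 basic variable. We give a short, self-contained proof of their theorem. It reads off the coefficients from tight solutions with at most three nonzero nonbasic variables.

**Keywords:** Gomory mixed integer cut, lopsided cut, wedge inequality, extreme function, infinite relaxation

## 1 Introduction

Cornuéjols, Kis and Molinaro [3] joined the Gomory mixed integer cut to the lopsided cut of Balas and Qualizza [1] by a one-parameter family of inequalities. Their main theorem says that each member is extreme for the one-row mixed integer infinite relaxation with a 0,1 basic variable. Their proof first establishes minimality. It then shows that minimal functions are subadditive and that their integer coefficients are at most their continuous ones. With these facts it fixes the coefficients near the origin and propagates them along the line. Later, Yıldız and Cornuéjols [7] extended the 2-slope theorem of Gomory and Johnson [4] to the pure integer model whose basic variable is bounded on one side (see also [2, Theorem 2.5]). That approach also goes through the structure of minimal functions.

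Here we prove the theorem of [3], for the whole parameter range, without any theory of minimal functions. We use the standard method of showing that an inequality is determined by its tight solutions, which underlies the notion of facet in [5, 6]. What makes the proof short is the choice of solutions. One explicit family, with two integer variables and one continuous variable, forces any perturbation of the integer coefficients to be constant, and hence zero. The extremality argument uses no limits, no subadditivity and no Interval Lemma. Our check of validity is the split argument of [3, Section 4.3], included for completeness.

## 2 Setup

Fix $f\in(0,1)$ and put $g=1-f$. Let $B(f)$ be the set of solutions $(x,s,y)$ of

$$
\begin{aligned}
&x=f+\sum_{r\in\mathbb R} r s_r+\sum_{r\in\mathbb R} r y_r,\\
&x\in\{0,1\},\qquad s_r\ge 0,\qquad y_r\in\mathbb Z_+,\qquad (s,y)\text{ has finite support.}
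\end{aligned}
$$

Let $IP$ be the larger set in which $x$ may be any integer with $x\le 1$. We write $e_r$ for the unit vector indexed by $r$.

A pair $(\psi,\pi)$ of functions $\mathbb R\to\mathbb R$ is *valid* for one of these sets if all its points satisfy

$$\sum_r\psi(r)s_r+\sum_r\pi(r)y_r\ge 1. \tag{1}$$

A valid pair is *extreme* if it is not the average of two distinct valid pairs. It is *minimal* if no other valid pair is pointwise less than or equal to it.

## 3 Wedge inequalities

The continuous variables receive the Gomory coefficients

$$\bar\psi(r)=\max\Big\{-\frac rf,\ \frac rg\Big\}.$$

This function is sublinear, being a maximum of linear functions. For $\alpha\in(0,1]$, the coefficients of the integer variables are defined in [3] by

$$\bar\pi_\alpha(r)=\min_{\ell\in\mathbb Z}\ \max\Big\{\frac{\ell-r}{f},\ \frac rg-\frac{\ell(1-\alpha g)}{\alpha fg}\Big\}.$$

For $\alpha=0$ they are those of the lopsided cut,

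$$\bar\pi_0(r)=\begin{cases}-r/f & r<0\\ \min\{r/g,\ (1-r)/f\} & r\ge 0.\end{cases}$$

We will use the identity

$$\min\Big\{\frac tg,\ \frac{1-t}{f}\Big\}=1-\bar\psi(g-t)\qquad(t\in\mathbb R), \tag{2}$$

which holds because $1-t/g=(g-t)/g$ and $1-(1-t)/f=-(g-t)/f$.

### 3.1 Evaluating the minimum

For $\alpha\in(0,1]$, put $p=1/\alpha\ge 1$ and $c=(1-p)/f\le 0$. The two entries of the maximum defining $\bar\pi_\alpha$ equal $c\ell-(r-p\ell)/f$ and $c\ell+(r-p\ell)/g$. Hence

$$\bar\pi_\alpha(r)=\min_{\ell\in\mathbb Z}\{c\ell+\bar\psi(r-p\ell)\}. \tag{3}$$

This has the form of a 2-slope fill-in in the sense of Gomory and Johnson (see [2, Section 2.5]). The following lemma is the closed formula of [3, Proposition 2] in this notation.

**Lemma 1.** *For $\alpha\in(0,1]$, $k\in\mathbb Z$ and $t\in[0,p]$,*

$$\bar\pi_\alpha(kp+t)=kc+1-\bar\psi(g-t).$$

*In particular, $\bar\pi_\alpha(kp)=kc$.*

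*Proof.* Let $r=kp+t$. As a function of real $\ell$, the expression minimized in (3) has slope $c-p/g<0$ to the left of $r/p$ and slope $1/f>0$ to the right. Since $k\le r/p\le k+1$, its minimum over the integers occurs at $k$ or $k+1$. The values there are $kc+t/g$ and $kc+(1-t)/f$. Now apply (2). $\square$

### 3.2 The limit case

Suppose $p\ge 1+|r|$. If $r\ge0$, Lemma 1 with $k=0$ and (2) give $\bar\pi_\alpha(r)=\bar\pi_0(r)$. If $r<0$, Lemma 1 with $k=-1$ and $t=p+r\ge1$ gives $\bar\pi_\alpha(r)=-c+(1-t)/f=-r/f$. Thus

$$\bar\pi_\alpha(r)=\bar\pi_0(r)\qquad\text{whenever }1/\alpha\ge 1+|r|. \tag{4}$$

## 4 Strength of $(\bar\psi,\bar\pi_\alpha)$

We now prove the main theorem of [3].

**Theorem 1.** *Let $f\in(0,1)$ and $\alpha\in[0,1]$. Then $(\bar\psi,\bar\pi_\alpha)$ is valid for $IP$ and extreme for $B(f)$.*

Every pair valid for $IP$ is valid for $B(f)$, so extremality for $IP$ follows as well.

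### 4.1 Validity

Let $(x,s,y)\in IP$, and suppose first that $\alpha>0$. Let $\ell(r)$ attain the minimum in (3), and put $z=\sum_r\ell(r)y_r\in\mathbb Z$. By sublinearity of $\bar\psi$,

$$\sum_r\bar\psi(r)s_r+\sum_r\bar\pi_\alpha(r)y_r\ \ge\ cz+\bar\psi(x-f-pz).$$

If $z\ge x$, the right side is at least $cz-(x-f-pz)/f=1+(z-x)/f\ge1$. Otherwise $z\le x-1\le0$. Then $cz\ge0$ and $x-f-pz\ge x-f-z\ge g$, so the right side is again at least 1.

For $\alpha=0$, (4) shows that $\bar\pi_0$ agrees on the finite support of $y$ with some $\bar\pi_{\alpha'}$, $\alpha'>0$. So this case follows from the previous one.

### 4.2 Extremality

Call a point of $B(f)$ *tight* if it satisfies (1) with equality for $(\bar\psi,\bar\pi_\alpha)$.

**Lemma 2.** *Let $\alpha\in[0,1]$, and let $\delta,\varepsilon:\mathbb R\to\mathbb R$ be arbitrary functions such that*

$$\sum_r\delta(r)s_r+\sum_r\varepsilon(r)y_r=0$$

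*at every tight point. Then $\delta=\varepsilon=0$.*

*Proof.* For $r\ne0$, the choice $s=e_r/\bar\psi(r)$, $y=0$ gives $x\in\{0,1\}$ and is tight. So $\delta(r)=0$. The tight point with $s=e_g+e_0$, $y=0$ then gives $\delta(0)=0$.

For any $r,q\in\mathbb R$, possibly equal, the point

$$x=1,\qquad y=e_r+e_q,\qquad s=e_{g-r-q}$$

belongs to $B(f)$. Since $\delta=0$, we obtain

$$\bar\pi_\alpha(r)+\bar\pi_\alpha(q)+\bar\psi(g-r-q)=1\quad\Longrightarrow\quad\varepsilon(r)+\varepsilon(q)=0. \tag{5}$$

Suppose $\alpha>0$. By Lemma 1, the premise of (5) holds for $r=kp+t$ and $q=-kp$, for all $k\in\mathbb Z$ and $t\in[0,p]$. Therefore $\varepsilon$ has the constant value $-\varepsilon(-kp)$ on the closed interval $[kp,(k+1)p]$. These intervals cover $\mathbb R$ and consecutive ones share an endpoint, so $\varepsilon$ is constant. Taking $k=t=0$ gives $2\varepsilon(0)=0$, so $\varepsilon=0$.

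Suppose $\alpha=0$. By (2), the premise holds for $r\ge0$ and $q=0$. This gives $\varepsilon(0)=0$, and then $\varepsilon=0$ on $[0,\infty)$. For $r<0$ the premise holds with $q=g-r>g$, since $-r/f+(1-q)/f=1$. Hence $\varepsilon(r)=-\varepsilon(q)=0$. $\square$

*Proof of Theorem 1.* Validity was shown in Section 4.1. Suppose that $(\bar\psi,\bar\pi_\alpha)$ is the average of two pairs $(\psi_1,\pi_1)$ and $(\psi_2,\pi_2)$ that are valid for $B(f)$. At a tight point, their left sides in (1) are at least 1 and have average 1, so both equal 1. Lemma 2 with $\delta=\psi_1-\psi_2$ and $\varepsilon=\pi_1-\pi_2$ shows that the two pairs coincide. $\square$

### 4.3 Minimality

Minimality, which is a step toward extremality in [3], is here a by-product. So is the facet property in the sense of [6], which is the first assertion below.

**Corollary 1.** *For $f\in(0,1)$ and $\alpha\in[0,1]$, the pair $(\bar\psi,\bar\pi_\alpha)$ is the only pair of real functions that satisfies (1) with equality at all tight points. In particular, it is minimal for $B(f)$.*

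*Proof.* For the first assertion, apply Lemma 2 to the difference between such a pair and $(\bar\psi,\bar\pi_\alpha)$. For the second, a valid pair below $(\bar\psi,\bar\pi_\alpha)$ satisfies (1) with equality at every tight point, because $s,y\ge0$. $\square$
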